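# Exact level repulsion and large gaps in a chiral disordered wire at finite conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the levels near the origin for an open wire with chiral unitary symmetry. The wire is a chain of Gaussian blocks without zero modes, taken in the many-channel limit at fixed conductance $g$. For every $k$ and $g$ we find the coefficient of the leading power $z^{2k^2}$ in the probability that $k$ levels lie below a small scaled energy $z$. It is the square of an integral over $U(2k)$. The known $1/g^2$ correction can be read as a random level spacing or as an averaged Bessel kernel. We prove that neither reading, with a random factor having finite moments, is exact at any finite $g$. Far beyond the Thouless energy, the probability of no level below $z$ is $\exp[-(c_*+o(1))g^{1/2}z^{3/2}]$, where $c_*=1.407\ldots$ is given by elliptic integrals. We also find the repulsion coefficients for randomly staggered couplings, which model the double-trace term.

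## I. Introduction

A Hamiltonian with chiral symmetry has a spectrum symmetric about zero, and the levels next to zero have statistics of their own. Let $z_1<z_2<\cdots$ be the positive levels in the units $z=\pi E/\Delta$, where $\Delta$ is the mean level spacing. In the chiral unitary class without zero modes, random matrix theory gives the determinantal process with the Bessel kernel $K$ [1]. It satisfies [1,2]

$$
\mathbb P(z_k\le z)\underset{z\to0}{\sim}\gamma_k^2\Big(\frac z2\Big)^{2k^2},\quad \gamma_k=\prod_{i=0}^{k-1}\frac{i!}{(i+k)!},\qquad \mathbb P(z_1>z)=e^{-z^2/4}. \tag{1}
$$

The first law measures level repulsion and the second measures rigidity.

These laws describe infinite dimensionless conductance $g$. Kravtsov and Mirlin (KM) [3] and Andreev and Altshuler [4] found corrections at large finite $g$ for nonchiral systems. Takahashi and Iida [5] and Takahashi [6] treated the chiral case. In the KM domain $z\ll g$, the connected two-level function of Ref. [6] is

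$$
\rho_2\simeq-\Big\{\Big[1+\frac{a_d}{8g^2}\,\mathcal D(\mathcal D+1)\Big]K(z,z')\Big\}^2,\qquad \mathcal D=z\partial_z+z'\partial_{z'}, \tag{2}
$$

where $a_d$ is a sum over the nonzero diffusion modes.

Only the generator of dilations appears in Eq. (2). This suggests two descriptions in terms of a random number $\sigma>0$.

- **(A) Random level spacing.** The levels are those of the Bessel process divided by an independent factor $\sqrt\sigma$.
- **(B) Averaged kernel.** The levels are determinantal with kernel $\mathbb E[\sqrt\sigma K(\sqrt\sigma z,\sqrt\sigma z')]$.

If $\sqrt\sigma$ has mean one and variance $a_d/4g^2$, both reproduce Eq. (2) at order $g^{-2}$. Description (B) has the form of free fermions at positive temperature [7], a connection raised for critical systems in Refs. [6,8]. We ask whether either description is exact, and what replaces Eq. (1) at finite $g$.

We answer these questions for an open wire. Earlier exact work on chiral wires concerns the mean density of states and transport [9]. For nonchiral wires there are recent exact results based on matrix Riccati equations [10]. To our knowledge, the published results on repulsion between levels at the origin of a diffusive sample are expansions in $1/g$. The gap exponent $3/2$ is suggested by the heuristic plasma picture of diffusive spectra [11]. We prove it and find its coefficient.

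Our main tools from earlier work are an eigenvalue density of Forrester, Ipsen and Liu [12], the matrix exponential functionals of Rider and Valkó [13], and the mapping of such functionals to fermions in a Morse potential by Gautié, Bouchaud and Le Doussal [14].

Section II defines the wire and derives a counting formula. Section III states and proves the results for the uniform wire. Section IV treats the double-trace term, and Sec. V concludes.

## II. The wire and its transfer chain

### A. Derivation

A Gaussian matrix will mean one with independent standard complex Gaussian entries. The wire has sites $j=0,\dots,2\ell$. The two end sites have $n_j=p$ orbitals and the others have $n_j=2p$. The nonzero blocks of the Hermitian matrix $H$ are $H_{j,j+1}=\sqrt{t_j}\,G_j$ and their adjoints, where the $G_j$ are independent Gaussian matrices and

$$
t_j=\exp\Big\{(-1)^{j+1}\Big[\phi\big(\tfrac{j+1}{2\ell}\big)-\phi\big(\tfrac j{2\ell}\big)\Big]\Big\}.
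$$

Here $\phi$ is continuous on $[0,1]$. The *uniform wire* has $\phi=0$. Each sublattice has $2p\ell$ orbitals, and $H$ is almost surely invertible. We scale its positive eigenvalues $E_k$ and take limits as follows:

$$
z_k=2\ell\sqrt p\,E_k,\qquad p,\ell\to\infty,\qquad p/2\ell\to g\in(0,\infty). \tag{3}
$$

Fix $E>0$ and put $\varepsilon=E^2$ and $\Lambda=z^2/4=p\ell^2\varepsilon$. Let $\mathcal N$ be the number of levels in $(0,E]$. Block elimination in $E-H$ gives the almost surely invertible matrices

$$
Z_0=E,\qquad Z_{j+1}=E-t_jG_j^\dagger Z_j^{-1}G_j .
$$

Let $\nu_j$ be the number of negative eigenvalues of $Z_j$. Sylvester's law of inertia gives $\sum_j\nu_j=2p\ell-\mathcal N$. On the event

$$
\mathcal G=\{\nu_1=\dots=\nu_{2\ell-1}=p\}
$$

we therefore have $\mathcal N=p-\nu_{2\ell}$. In general $\nu_0=0$, $\nu_j+\nu_{j+1}\le n_j$ and $\nu_{2\ell}\le p$. These inequalities add up to $\mathcal N\ge0$. Hence $\mathcal N=0$ forces equality in all of them, and so implies $\mathcal G$.

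We next introduce a chain of $p\times p$ matrices that does not depend on $E$. Let $\Gamma_j$ be Gaussian, and let $S_j$ have the law of $GG^\dagger$ with $G$ Gaussian of size $p\times2p$, all independent. Set $w_0=w_1=1$, $\eta_0=0$, and

$$
\eta_{j+1}=t_j^{-1}S_j^{-1/2}w_jS_j^{-1/2},\qquad w_{j+2}=1+t_{j+1}\Gamma_j\eta_{j+1}\Gamma_j^\dagger,\qquad \Theta=\sum_{j<2\ell}\frac{\operatorname{tr}w_j}{t_j}. \tag{4}
$$

The final matrices $w=w_{2\ell-1}$ and $\eta=\eta_{2\ell-1}$ are independent, since they involve indices of opposite parity.

Let $s_\mu$ be the Schur function, $\mu'$ the transposed diagram, and $\operatorname{rk}\mu$ the side of the largest square contained in $\mu$. We write $\hat s_\mu(\eta)$ for $s_\mu(\eta)$ with the first power sum increased by $1/t_{2\ell-1}$.

**Proposition.** *For all $p,\ell\ge1$ and $k\ge0$,*

$$
\mathbb P(\mathcal G,\ \mathcal N=k)=\mathbb E\Big[e^{-\varepsilon\Theta}\sum_{\operatorname{rk}\mu=k}\varepsilon^{|\mu|}s_\mu(w)\,\hat s_{\mu'}(\eta)\Big], \tag{5}
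$$

*and all terms are nonnegative. In particular, $\mathbb P(z_1>z)=\mathbb E\,e^{-\varepsilon\Theta}$.*

*Proof.* Let a Hermitian matrix $A$ have nonzero eigenvalues $a_1<\dots<a_n$, and let $G$ be Gaussian of size $n\times N$ with $N\ge n$. By Theorem 1 of Ref. [12], the ordered nonzero eigenvalues of $G^\dagger AG$ have density

$$
\prod_{i=1}^n\frac{(x_i/a_i)^{N-n}}{|a_i|\,(N-i)!}\ \prod_{i<j}\frac{x_j-x_i}{a_j-a_i}\ \det\big[e^{-x_i/a_j}\,\mathbf 1_{x_i/a_j>0}\big].
$$

Call this law $\mathsf m_{a,N}$, and extend it to coinciding $a_i$ by continuity. For positive vectors $a,b$ of length $p$ we read off three facts.

1. The substitution $x=\xi+\varepsilon$, $\xi>0$, turns $\mathsf m_{a,p}(dx)$ into $e^{-\varepsilon\sum1/a_i}\,\mathsf m_{a,p}(d\xi)$.
2. $\mathsf m_{a,2p}(dx)=\gamma_p\prod_i(x_i/a_i)^p\,\mathsf m_{a,p}(dx)$.
3. For $A=a\oplus(-\varepsilon b)$ and $N=2p$, write the eigenvalues as $(x,-\varepsilon y)$ with $x,y>0$. Their law is
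$$\gamma_p\prod_{i,j}\frac{x_i+\varepsilon y_j}{a_i+\varepsilon b_j}\,\mathsf m_{a,p}(dx)\,\mathsf m_{b,p}(dy).$$

Suppose that $Z_j$ has spectrum $Ew_j\cup(-1/E\eta_j)$. By unitary invariance, fact 3 describes the next step, with $a=t_j/w_j$ and $b=t_j\eta_j$. The condition $\nu_{j+1}=p$ means $\xi=x-\varepsilon>0$. The new variables are $\eta_{j+1}=1/\xi$ and $w_{j+1}=1+y$. Since $x_i+\varepsilon y_h=\xi_i+\varepsilon(1+y_h)$, facts 1 and 2 give the restricted transition law

$$
\frac{\Pi_{j+1}}{\Pi_j}\,\mathsf m_{a,2p}(d\xi)\,\mathsf m_{b,p}(dy),\qquad \Pi_j=e^{-\varepsilon\sum_{i<j}\operatorname{tr}w_i/t_i}\det(1+\varepsilon\,w_j\otimes\eta_j). \tag{6}
$$

The same holds for the first step, where $b=y=0$. Without the ratio, Eq. (6) is the transition law of the spectra in Eq. (4). On $\mathcal G$, the true law thus has density $\Pi_{2\ell-1}$ relative to that chain.

In the last step, $\mathcal N$ is the number of negative eigenvalues of $G^\dagger(a\oplus-\varepsilon b)G-\varepsilon$, where $G$ has $p$ columns. Consider first $G^\dagger(a\oplus-\beta)G$, with $\beta$ positive of large length $q$. Denote the entries of $(a,-\beta)$ by $\alpha$ and take them distinct. The diagonal entries of the matrix are independent, with density

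$$
f(x)=\sum_\alpha c_\alpha|\alpha|^{-1}e^{-x/\alpha}\mathbf 1_{x/\alpha>0},\qquad c_\alpha=\prod_{\alpha'\ne\alpha}\frac{\alpha}{\alpha-\alpha'} .
$$

This function has $p+q-2$ continuous, exponentially decaying derivatives. By the derivative principle for unitarily invariant matrices [15], the unordered eigenvalues have density

$$
\prod_{j=1}^p\frac1{j!}\ \prod_{i<j}(x_j-x_i)\ \det[(-\partial)^{j-1}f(x_i)].
$$

Give each negative eigenvalue a weight $u$. The Andréief and Cauchy–Binet identities give the generating function

$$
\det\Big[\sum_\alpha c_\alpha u^{\mathbf 1_{\alpha<0}}\alpha^{i-j}\Big]_{i,j=1}^p=\sum_{|I|=p}u^{\#\{\alpha\in I:\alpha<0\}}\prod_{\alpha\in I,\ \alpha'\notin I}\frac\alpha{\alpha-\alpha'} .
$$

Take the Vandermonde determinant $\det[\alpha^n]_{0\le n<p+q}$ and multiply the entries with $\alpha<0$ and $n\ge q$ by $u$. The sum above is its Laplace expansion along the top $p$ powers, divided by its value at $u=1$. Expand instead along the negative $\alpha$. They receive the exponents $\mu'_j+q-j$, of which $\operatorname{rk}\mu$ are at least $q$. The generating function is therefore

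$$
\sum_\mu u^{\operatorname{rk}\mu}s_\mu(1/a)\,s_{\mu'}(\beta)\Big/\prod_{i,j}(1+\beta_j/a_i).
$$

This extends to repeated entries by continuity. Take $\beta$ to be $\varepsilon b$ followed by $n$ entries $\varepsilon/n$, and let $n\to\infty$. The added entries produce the shift $-\varepsilon$ and turn $s$ into $\hat s$. The limit may be taken termwise, because the terms are nonnegative and their total converges by the dual Cauchy identity. Multiplying by $\Pi_{2\ell-1}$ gives Eq. (5). ∎

### B. Comparison with other models

Like the model of Ref. [6], ours is a Gaussian chiral matrix with a variance profile of finite range. In the conventions of that paper, the saddle-point values for the uniform wire are $\Delta=\pi/(2\ell\sqrt p)$ and $D=\sqrt p$. This gives the $z$ and $g$ of Eq. (3). Our ends are open rather than periodic, so the mode sum becomes

$$
a_d=\sum_{n\ge1}(\pi n)^{-4}=\frac1{90}.
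$$

We use this dictionary only for comparison. Each half of Eq. (4) is a matrix Kesten recursion of the kind studied in Ref. [14].

## III. Level statistics

### A. Summary of the result

The three theorems below concern the uniform wire in the limit (3). Let

$$
J=\operatorname{diag}\big(-k+\tfrac12,\,-k+\tfrac32,\,\dots,\,k-\tfrac12\big),\qquad Q=U\operatorname{diag}(1_k,-1_k)U^\dagger ,
$$

and let $dU$ be the Haar probability measure on $U(2k)$.

**Theorem 1 (level repulsion).** *For each $k\ge1$ and $g\in(0,\infty)$,*

$$
\mathbb P(z_k\le z)=\gamma_k^2\,[R_k+o(1)]\Big(\frac z2\Big)^{2k^2}+O(z^{2k^2+2}), \tag{7}
$$

$$
R_k=\Big[\int_{U(2k)}dU\,\exp\Big(\frac1{4g}\operatorname{tr}J^2Q\Big)\Big]^2. \tag{8}
$$

*The $o(1)$ refers to the limit (3) and does not depend on $z$. The last error is uniform for $z\le1$ and large $p$.*

**Theorem 2 (the two descriptions).** *Let $g$ be finite, and let $\sigma>0$ have all moments finite. Suppose that in (A) or (B) the distribution function of $z_1$ agrees with the limiting one for the wire up to $o(z^6)$. Then the coefficient of $\gamma_2^2(z/2)^8$ in $\mathbb P(z_2\le z)$ for that description is strictly larger than $R_2$.*

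Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals with modulus $\sin\vartheta$, and put $\chi=\sin\vartheta\cos\vartheta$. The equation $\mathsf K=2\mathsf E$ has one root, $\sin\vartheta=0.9089\ldots$. At this root define

$$
c_*=\frac{4\,\mathsf K}{9\pi\chi^{3/2}}=1.407\ldots
$$

**Theorem 3 (large gaps).** *The limit $P_g(z)=\lim\mathbb P(z_1>z)$ exists. For any $g_0>0$, uniformly in $g\ge g_0$,*

$$
-\ln P_g(z)=[c_*+o(1)]\,g^{1/2}z^{3/2}\qquad\text{as } z/g\to\infty . \tag{9}
$$

We note several properties of Eq. (8).

*One and two levels.* We have $R_1=1$ for all $g$, and

$$
R_2=\Big[24g^4\Big(\cosh\frac1g-1-\frac1{2g^2}\Big)\Big]^2. \tag{10}
$$

*Monotonicity.* The law of $Q$ is invariant under $Q\to-Q$. Thus $R_k$ increases strictly with $1/g$ for $k\ge2$. The weakening of repulsion found perturbatively in Ref. [6] holds for every conductance.

*KM domain.* For traceless $A$, the mean of $(\operatorname{tr}AQ)^2$ is $2k\operatorname{tr}A^2/(4k^2-1)$. Hence

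$$
R_k=1+\binom{k^2}2\frac1{90g^2}+O(g^{-4}). \tag{11}
$$

The ratio $R_2/R_1^4$ is independent of the energy unit. Reference [6] gives $1+6a_d/g^2$ for it, in agreement with Eq. (11).

*Many levels.* At fixed $g$, $\ln R_k=k^3/4g+O(k^2\ln k)$ as $k\to\infty$.

### B. Level repulsion

We keep $\phi$ arbitrary in this subsection, for use in Sec. IV.

#### 1. Reduction to the square diagram

Appendix A shows that, for each $r$ and all large $p$,

$$
\mathbb E\Big(\frac\Theta{p\ell^2}+\frac{\operatorname{tr}w_j}{p\ell}+\frac{\operatorname{tr}\eta_j}\ell\Big)^r\le C e^{C\|\phi\|_\infty}, \tag{12}
$$

with $C$ depending only on $r$ and $g$.

For fixed $a,b$, the transition law (6) has total mass $1-O(\varepsilon^{p+1})$. To see this, split $G$ into two $p\times2p$ halves $G_\pm$. Weyl's inequality gives

$$
\min x\ge(\min a)\,\lambda_{\min}(G_+G_+^\dagger)-\varepsilon(\max b)\operatorname{tr}G_-G_-^\dagger,
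$$

and fact 2 gives $\mathbb P(\lambda_{\min}\le u)\le C_pu^{p+1}$.

Thus $\mathbb E[\Pi_{j+1}\mid\text{past}]=\Pi_j[1+O(\varepsilon^{p+1})]$ for each fixed past. The exponential in $\Pi_{j+1}$ is determined by the past, and the determinant is a polynomial in $\varepsilon$ with nonnegative coefficients. We may therefore compare Taylor coefficients. For fixed $r$ and large $p$, the coefficients of orders $1,\dots,r$ are integrable by Eq. (12), and they are martingales in $j$. Their means vanish because $\Pi_0=1$.

By the dual Cauchy identity, $\Pi_{2\ell-1}$ agrees through order $\varepsilon^r$ with

$$
\Pi^{(r)}=e^{-\varepsilon\Theta}\sum_{|\mu|\le r}\varepsilon^{|\mu|}s_\mu(w)\hat s_{\mu'}(\eta).
$$

Put $Y=\operatorname{tr}w\,(\operatorname{tr}\eta+1/t_{2\ell-1})$. Then $\sum_{|\mu|=n}s_\mu\hat s_{\mu'}\le Y^n/n!$, so

$$
|\partial_\varepsilon^{r+1}\Pi^{(r)}|\le C(\Theta+Y)^{r+1}(1+\varepsilon Y)^r.
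$$

Taylor's theorem and Eq. (12) give $\mathbb E\,\Pi^{(r)}=1+O(\Lambda^{r+1})$, now *uniformly in $p$*.

Since probabilities add up to one, the complement of $\mathcal G$ and the terms of Eq. (5) with $|\mu|>r$ have total mass $O(\Lambda^{r+1})$. Choose $r=k^2$. The only remaining diagram of rank at least $k$ is the square $(k^k)$. Therefore

$$
\mathbb P(z_k\le z)=\varepsilon^{k^2}\,\mathbb E s_{(k^k)}(w)\ \mathbb E\hat s_{(k^k)}(\eta)+O(\Lambda^{k^2+1}). \tag{13}
$$

#### 2. Evaluation of the averages

Let $c=j-i$ denote the content of the box $(i,j)$, and let $f^{\mu/\nu}$ be the number of standard tableaux of shape $\mu/\nu$. The binomial formula for $p\times p$ matrices [16] reads

$$
s_\mu(1+A)=\sum_{\nu\subset\mu}\frac{f^{\mu/\nu}}{|\mu/\nu|!}\prod_{\mu/\nu}(p+c)\ s_\nu(A).
$$

Apply it repeatedly to Eq. (4), using the averages (A2). The result is a sum over the steps at which the boxes are added. A box receives a factor $p+c$ when it is added. At each later step $j\to j+2$ it receives a factor

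$$
\frac{t_{j+1}}{t_j}\,\frac{p+c}{p-c}.
$$

After division by $(p\ell)^{k^2}$, this is a Riemann sum over the polytope

$$
\mathcal O_k=\{x\in[0,1]^{k\times k}:\ x_{ij}\text{ increases with }i\text{ and with }j\}.
$$

Terms that add two boxes at the same step contribute $O(1/\ell)$. A box added at position $x$ has limiting weight $\exp\{c(1-x)/g\pm[\phi(1)-\phi(x)]\}$, with opposite signs in the two chains.

The passage from $w_{2\ell-2}$ to $\eta$ gives a factor $p^{-k^2}[1+o(1)]$. Replacing $\hat s$ by $s$ costs a relative error $O(1/\ell)$, by Eq. (12). The contents of the square sum to zero, and the hook formula shows that $\mathcal O_k$ has volume $\gamma_k$. We obtain Eq. (7) with

$$
R_k=\mathcal U_k[\phi]\,\mathcal U_k[-\phi],\qquad \mathcal U_k[\phi]=\Big\langle\exp\sum_{i,j}\Big[\frac{(i-j)x_{ij}}g+\phi(x_{ij})\Big]\Big\rangle, \tag{14}
$$

where $\langle\cdot\rangle$ is the uniform average over $\mathcal O_k$.

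#### 3. The $Q$-matrix form

The eigenvalues of the nested principal submatrices of a Haar-rotated Hermitian matrix are uniformly distributed on its Gelfand–Tsetlin polytope [17]. For the projection $(1+Q)/2$ this polytope is $\mathcal O_k$. The submatrix of size $n$ has trace

$$
\sum_{j-i=n-k}x_{ij}+(n-k)_+ .
$$

Consecutive diagonal entries of $J^2/2$ differ by $n-k$. Summation by parts shows that $\frac14\operatorname{tr}J^2Q$ has the law of $\sum(i-j)x_{ij}$ up to an additive constant. Both have mean zero, so the constant vanishes. This proves Theorem 1. ∎

For $k=2$ the exponent is $(x_{21}-x_{12})/g$, and integration gives

$$
\mathcal U_2[0]=24\sum_{n\ge0\ \rm even}\frac{g^{-n}}{(n+4)!}, \tag{15}
$$

which is Eq. (10). For large $k$, the maximum of $\frac14\operatorname{tr}J^2Q$ is $k^3/8+O(k^2)$. Shrink $\mathcal O_k$ towards a maximizing point by a factor $1/k$. The resulting set has relative volume $k^{-k^2}$, and on it the exponent is within $O(k^2)$ of its maximum. This gives the stated growth of $R_k$.

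### C. Comparison with the two descriptions

In the variable $y=z^2/4$, the Bessel kernel is $\int_0^1J_0(2\sqrt{uy})J_0(2\sqrt{uy'})\,du$. Dilation replaces the upper limit by $\sigma$. Put $m_r=\mathbb E\sigma^r$. Expansion at the origin gives the pair density $(y-y')^2[R/12+o(1)]$, where

$$
R^{\rm A}=m_4,\qquad R^{\rm B}=4m_1m_3-3m_2^2 .
$$

Triples below $\Lambda$ contribute only $O(\Lambda^9)$, so $\mathbb P(z_2\le z)\sim\gamma_2^2R\Lambda^4$. The two descriptions have the same mean density. Consequently both satisfy $\mathbb P(z_1>z)=\mathbb Ee^{-\sigma\Lambda}+O(\Lambda^4)$.

By the Proposition and Eq. (12), the hypothesis of Theorem 2 forces the first three cumulants of $\sigma$ to equal the limiting cumulants $1,\kappa_2,\kappa_3$ of $\Theta/p\ell^2$. Hence

$$
R^{\rm A}\ge1+6\kappa_2+4\kappa_3,\qquad R^{\rm B}=1+6\kappa_2+4\kappa_3-3\kappa_2^2 .
$$

Appendix A gives

$$
\kappa_2=8\sum_{n\ge2\ \rm even}\frac{g^{-n}}{(n+4)!},\qquad \kappa_3\ge128\sum_{n\ge4\ \rm even}\frac{(3^{n-1}-3)\,g^{-n}}{(n+6)!}. \tag{16}
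$$

By Eq. (15), $R_2=(1+3\kappa_2)^2$. It therefore suffices to show $\kappa_3>3\kappa_2^2$.

The binomial theorem bounds the coefficient of $g^{-n}$ in $\kappa_2^2$ by $64\cdot2^{n+7}/(n+8)!$. So we need

$$
(3^{n-1}-3)(n+7)(n+8)>192\cdot2^n\qquad(n\ge4).
$$

At $n=4$ this reads $3168>3072$, and the ratio of the two sides increases with $n$. This proves Theorem 2. ∎

For (B), the discrepancy $4(\kappa_3-3\kappa_2^2)$ begins at order $g^{-4}$, beyond the accuracy of Eq. (2).

### D. Large gaps

Let $\phi=0$, and let $X_1,X_2,\dots$ be independent copies of $X=\Gamma S^{-1/2}$. With the Hilbert–Schmidt norm, define

$$
M(i,j)=\frac1p\|X_j\cdots X_{i+1}\|^2,\qquad \mathcal A=\frac4{p^2}\sum_{0\le i\le j<\ell}M(i,j).
$$

Equation (4) shows that $\Theta$ is $p^3/4$ times the sum of two independent copies of $\mathcal A$. Provided the limit exists, we thus have

$$
P_g(z)=F(\lambda)^2,\qquad F(\lambda)=\lim\mathbb Ee^{-\lambda\mathcal A},\qquad \lambda=\frac{g^2z^2}4,\quad L=\frac1g . \tag{17}
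$$

#### 1. Reduction to $m$ channels

Make successive QR decompositions $X_jV_{j-1}=V_jT_j$, with $V_0=1$, $V_j$ unitary, and $T_j$ upper triangular with positive diagonal. The $T_j$ are independent and identically distributed, and $M(i,j)=\|T_j\cdots T_{i+1}\|^2/p$.

Replace each $T_j$ by its leading $m\times m$ corner, and the prefactor $1/p$ by $1/m$. This defines $M_m$ and $\mathcal A_m$. For $P=T_j\cdots T_{i+1}$, the number $M_m$ is the mean of the first $m$ diagonal entries of $P^\dagger P$.

The law of $P^\dagger P$ is unitarily invariant. Given its spectrum, $M_m/M$ is therefore a convex combination of variables distributed as $(p/m)\,\mathrm{Beta}(m,p-m)$. Each of these is a conditional expectation of $\zeta_m/m$, where $\zeta_m$ has the gamma law of shape $m$. Since $\mathbb EM=1$, Jensen's inequality gives

$$
\mathbb E\big(|M_m-M|-\delta M\big)_+\le\omega(m,\delta):=\mathbb E\big(|\zeta_m/m-1|-\delta\big)_+ . \tag{18}
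$$

Here $\omega(m,0)\le m^{-1/2}$, and $\omega(m,\delta)$ decays exponentially in $m$ for each $\delta>0$.

Now fix $m$. The corner of $T_j$ is the Cholesky factor of a matrix $W$ distributed as the corner of $X^\dagger X$. Equation (A1) gives

$$
\mathbb EW=1,\qquad \mathbb E(W-1)^{\otimes2}=\tfrac2p(1\,2)+O(p^{-2}),\qquad \mathbb E(W-1)^{\otimes4}=O(p^{-2}).
$$

The diffusion approximation with time step $2/p$ therefore applies. The products of the corners converge in law, uniformly on compact intervals, to the flow $T(x,y)$ of

$$
dT=dA\,T,\qquad T(x,x)=1,\qquad dA+dA^\dagger+dA^\dagger dA=dB .
$$

Here $B$ is a standard Hermitian Brownian motion, and $A$ is upper triangular with real diagonal. Hence $\mathcal A_m$ converges in law to

$$
\mathcal B(L)=\frac1m\iint_{0<x<y<L}\|T(x,y)\|^2\,dx\,dy .
$$

Put $F_m(\lambda)=\mathbb Ee^{-\lambda\mathcal B(L)}$. Equation (18) with $\delta=0$ proves that the limit in Eq. (17) exists. For $0<\delta<1$ it gives

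$$
F\big((1+\delta)\lambda\big)-\lambda L^2\omega(m,\delta)\le F_m(\lambda)\le F\big((1-\delta)\lambda\big)+\lambda L^2\omega(m,\delta). \tag{19}
$$

#### 2. Free fermions

Following Refs. [13,14], consider

$$
w(y)=T(0,y)\,w(0)\,T(0,y)^\dagger+\int_0^yT(x,y)T(x,y)^\dagger dx,\qquad \bar w=\frac1m\operatorname{tr}w .
$$

When $w(0)=0$, we have $\mathcal B(L)=\int_0^L\bar w\,dy$. The matrix $(1+dA)w(1+dA)^\dagger$ has the same spectrum as $w^{1/2}(1+dB)w^{1/2}$. Itô's formula thus gives a closed equation for the eigenvalues:

$$
dw_i=w_i\,dB_i+\Big(1+\sum_{j\ne i}\frac{w_iw_j}{w_i-w_j}\Big)dy .
$$

Write $w_i=me^{v_i}$ and set

$$
\mathsf H_\lambda=-\frac12\partial_v^2+\frac{e^{-2v}}{2m^2}-e^{-v}+\lambda e^v .
$$

The Morse operator $\mathsf H_0$ has $m$ bound states, with energies $\epsilon_j^0=-\frac12(j-\frac12)^2$ for $1\le j\le m$. They span the same space as the functions $w^{1/2-j}e^{-1/w}$. Their Slater determinant is

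$$
\Omega\propto\prod_{i<j}(w_j-w_i)\prod_iw_i^{1/2-m}e^{-1/w_i}.
$$

The drift of $v_i$ is $\partial_{v_i}\ln\Omega$. The eigenvalue process is therefore the ground-state transform of $m$ free fermions with Hamiltonian $\mathsf H_0$, and its stationary density is $\Omega^2$.

Let $\epsilon_1>\dots>\epsilon_m$ be the lowest $m$ eigenvalues of $\mathsf H_\lambda$, and put

$$
\mathcal E=\sum_{j=1}^m(\epsilon_j-\epsilon_j^0).
$$

Let $h(L)=-\ln F_m(\lambda)$, and let $\tilde h(L)=-\ln\mathbb E\exp(-\lambda\int_0^L\bar w)$ with the stationary start. The two fermion ground states have nonzero overlap, since each has constant sign on the ordered chamber. The Feynman–Kac formula and the spectral theorem give $\tilde h'(L)\to\mathcal E$ as $L\to\infty$.

To return to finite length, cut the stationary process at time $L'$. We may conjugate $w(L')$ by an independent Haar unitary without changing the law of the eigenvalue process. The next interval of length $L$ then contributes

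$$
\mathcal B(L)+\frac1m\operatorname{tr}\big[w(L')\,V\big],\qquad V=\int_0^LT(0,y)^\dagger T(0,y)\,dy,
$$

with a fresh flow $T$.

Tilt the past by $\exp(-\lambda\int_0^{L'}\bar w)$ and the fresh flow by $e^{-\lambda\mathcal B(L)}$. They remain independent. The tilted mean of $w(L')$ is $\tilde h'(L')/\lambda$ times the identity, for almost every $L'$. Differentiating $\mathcal B$ with respect to its left endpoint shows that the tilted mean of $\operatorname{tr}V/m$ is $h'(L)/\lambda$. Positivity and Jensen's inequality yield

$$
0\le\tilde h(L'+L)-\tilde h(L')-h(L)\le\tilde h'(L')\,h'(L)/\lambda .
$$

Let $L'\to\infty$ and put $d(L)=\mathcal EL-h(L)$. We get $d\ge0$ and $d'\le\mathcal E-\lambda d/\mathcal E$. Since $d(0)=0$,

$$
\mathcal EL-\frac{\mathcal E^2}\lambda\le-\ln F_m(\lambda)\le\mathcal EL \tag{20}
$$

for all $m$, $L$ and $\lambda$.

#### 3. The domain $z\gg g$

Choose $m=\lceil\lambda\rceil$. Appendix B shows that

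$$
\mathcal E=[\sqrt2\,c_*+o(1)]\,\lambda^{3/4}\qquad(\lambda\to\infty). \tag{21}
$$

In the domain of Theorem 3, $L\le1/g_0$ and $L\lambda^{1/4}=(z/2g)^{1/2}\to\infty$. Equation (20) then gives $-\ln F_m\sim\sqrt2c_*L\lambda^{3/4}$. The errors in Eq. (19) are exponentially small in $\lambda$, and so are negligible relative to $F_m$. Apply Eq. (19) at $\lambda/(1\pm\delta)$ and let $\delta\to0$. This gives the same asymptotics for $-\ln F$, and Eq. (17) gives Eq. (9). ∎

## IV. The double-trace term

Let $\phi$ be a Brownian motion of variance $\tau$ per unit length, independent of the $G_j$. The bond variances are then independent log-normal variables. Such a random imaginary vector potential is the usual microscopic source of Gade's double-trace term [18]. In the notation of Ref. [6] the correspondence is $\tau=g_1/2g^2$.

**Theorem 4.** *For this wire, averaged over $\phi$, Eq. (7) holds with*

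$$
R_k=\Big\langle\exp\Big\{\frac1g\sum_{i,j}(i-j)(x_{ij}+x'_{ij})+\frac\tau2\int_0^1[n_x(u)-n_{x'}(u)]^2du\Big\}\Big\rangle . \tag{22}
$$

*Here $x,x'$ are independent and uniform on $\mathcal O_k$, and $n_x(u)$ is the number of entries of $x$ below $u$.*

*Proof.* The coefficient and the error in Eq. (13), expressed in terms of $\Lambda$, have bounds of the form $Ce^{C\|\phi\|_\infty}$. This is integrable, so we may average Eq. (14). The Gaussian average of $\exp\sum[\phi(x_{ij})-\phi(x'_{ij})]$ gives the second term in Eq. (22). ∎

Expression (22) is entire in $1/g$ and $\tau$. Transposing $x$ and $x'$ shows that it is even in $1/g$, so there is no mixed term at second order.

At $1/g=0$ only the unordered entries of $x$ matter, and they are independent and uniform. Thus $R_k=\mathbb E(\int e^\phi\int e^{-\phi})^{k^2}$ there. To leading order, the product of integrals is $1+\int(\phi-\int\phi)^2$, which has variance $2\tau^2/90$. Combining this with Eq. (11) gives

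$$
\frac{R_k}{R_1^{k^2}}=1+\binom{k^2}2\frac1{90}\Big(\frac1{g^2}+2\tau^2\Big)+O(g^{-3}+\tau^3).
$$

The bracket equals $g^{-2}+\frac12(g_1/g^2)^2$, the combination found for the density of states in Ref. [6]. Equation (22) holds without expansion in either parameter.

## V. Discussions and conclusions

Finite conductance changes the two laws in Eq. (1) in different ways. The repulsion exponent $2k^2$ survives, and its coefficient is multiplied by $R_k$. The gap exponent changes from $2$ to $3/2$ far beyond the Thouless energy. The dilation structure of the first correction does not extend to an exact description of type (A) or (B): once the lowest level is matched, both overestimate the probability of finding two levels near the origin.

The proofs use the open chain and the unitary invariance of its complex Gaussian blocks. They do not cover rings, higher dimensions, zero modes or the other chiral classes. Theorem 2 does not exclude a determinantal description with some other kernel. It also says nothing about the power-law model of Ref. [8].

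## Appendix A: Contraction rules

Let permutations act on $(\mathbb C^p)^{\otimes r}$ with $r\le p$, and put $\mathcal J_i=\sum_{h<i}(h\,i)$. The complex Wishart moment formulas [19] can be written as

$$
\mathbb E(\Gamma^\dagger\Gamma)^{\otimes r}=\prod_i(p+\mathcal J_i),\qquad \mathbb E(S^{-1})^{\otimes r}=\prod_i(p-\mathcal J_i)^{-1}.
$$

It follows that

$$
\mathbb E(X^\dagger X)^{\otimes r}=\prod_{i=1}^r\frac{p+\mathcal J_i}{p-\mathcal J_i}=1+\frac2p\sum_{h<i}(h\,i)+O(p^{-2}), \tag{A1}
$$

where the error refers to the coefficients of the permutations. The eigenvalues of the $\mathcal J_i$ are the contents, so

$$
\mathbb E s_\mu(\Gamma A\Gamma^\dagger)=s_\mu(A)\prod_\mu(p+c),\qquad \mathbb E s_\mu(S^{-1}A)=s_\mu(A)\prod_\mu(p-c)^{-1}. \tag{A2}
$$

Using $(\operatorname{tr}A)^r=\sum_{|\mu|=r}f^\mu s_\mu(A)$, we find

$$
\mathbb E\,M(i,j)^r\le\Big(\frac{p+r}{p-r}\Big)^{r\ell},
$$

which is bounded in the limit (3). By Eq. (4), $\operatorname{tr}w_j/p$ is a sum of at most $\ell$ such variables with weights at most $e^{2\|\phi\|_\infty}$. Minkowski's inequality and Eq. (A2) give Eq. (12).

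Now take $\phi=0$ and consider a product of $r$ variables $M$, labelled by $h=1,\dots,r$. Let $C_n$ be the operator (A1) on those labels whose product contains $X_n$. The expectation is

$$
p^{-r}\operatorname{tr}(C_1C_2\cdots).
$$

To see this, average the last matrix first, and trace out each label once all its matrices have been averaged. A partial trace of a permutation is a multiple of a permutation. It therefore commutes with the tensor power of the next matrix to be averaged.

As $p\to\infty$, only the coefficient of the identity survives in the normalized trace. Insert Eq. (A1) and sum over the endpoints of the $r$ products. A label untouched by transpositions gives a factor $1/2$. A label first touched at position $u_{f(h)}$ and last touched at $u_{l(h)}$ gives $u_{f(h)}(1-u_{l(h)})$. The result factors over connected groups of labels. Since there are two independent chains, $\kappa_1=1$ and, for $r\ge2$,

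$$
\kappa_r=2\sum_ng^{-n}\sum_{\pi_1\cdots\pi_n=1}\ \int_{0<u_1<\dots<u_n<1}\ \prod_{h=1}^ru_{f(h)}\big(1-u_{l(h)}\big)\,du .
$$

The inner sum runs over words in transpositions that act transitively on the $r$ labels.

For $r=2$ there is one word for each even $n\ge2$, and its integral is $4/(n+4)!$. For $r=3$ there are $3^{n-1}-3$ words for each even $n\ge4$. Each has integrand at least $u_1^2u_2(1-u_{n-1})(1-u_n)^2$, whose integral is $64/(n+6)!$. This proves Eq. (16).

## Appendix B: Calculation of the ground-state energy

Throughout, $m=\lceil\lambda\rceil$.

### 1. Deep levels

If $\psi''=W\psi$, then $\rho=\psi^2$ satisfies $\rho'''=4W\rho'+2W'\rho$. Apply this to the bound state of $\mathsf H_0$ with energy $\epsilon_j^0$, $j\ge2$. Multiplying by $e^v$ and integrating gives $\langle e^v\rangle=1/[j(j-1)]$. The variational principle for sums of lowest eigenvalues then yields

$$
0\le\sum_{j>j_0}(\epsilon_j-\epsilon_j^0)\le\lambda/j_0\qquad(j_0\ge1). \tag{B1}
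$$

### 2. Levels near the Fermi energy

Fix a real $b$, and write $\mathsf H_\lambda\psi=\sqrt\lambda\,b\,\psi$ as $\psi''+q\psi=0$. The function $q$ is unimodal and at most $C\lambda^2$. It is positive only on an interval of length $O(\ln\lambda)$.

Where $q\ge1$, the modified Prüfer angle obeys $\theta'=\sqrt q+(q'/4q)\sin2\theta$. The second term integrates to $O(\ln\lambda)$. Elsewhere, Sturm comparison allows only $O(\ln\lambda)$ zeros. The number of eigenvalues below $\sqrt\lambda\,b$ is thus

$$
N(b)=\frac1\pi\int\sqrt{q_+}\,dv+O(\ln\lambda).
$$

The corresponding integral for $\mathsf H_0$ at energy zero equals $m$. Substituting $e^{-v}=\sqrt\lambda\,r$ and writing $\delta=\sqrt\lambda/2m^2$, we get

$$
\frac{m-N(b)}{\lambda^{1/4}}=\frac{\sqrt2}\pi\int_0^\infty\Big[\sqrt{(r-\delta r^2)_+}-\sqrt{(b+r-\delta r^2-1/r)_+}\Big]\frac{dr}r+o(1).
$$

For $r\ge1$ the bracket is $O(|r-\delta r^2|^{-1/2})$. The range $r>1/2\delta$ contributes $O(\sqrt\delta)$, and dominated convergence applies to the rest. The limit is

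$$
n(b)=\frac{\sqrt2}\pi\int_0^\infty\Big[\sqrt r-\sqrt{(b+r-1/r)_+}\Big]\frac{dr}r .
$$

This function is continuous and strictly decreasing. Equation (B2) below shows that it tends to $+\infty$ as $b\to-\infty$ and has a zero $b_0>0$. Therefore

$$
\epsilon_j=\sqrt\lambda\,\big[n^{-1}(j\lambda^{-1/4})+o(1)\big],
$$

uniformly for $j\le A\lambda^{1/4}$ with $A$ fixed. Use Eq. (B1) for the other levels and let $A\to\infty$. We obtain

$$
\frac{\mathcal E}{\lambda^{3/4}}\to c_0=\int_0^\infty\Big[n^{-1}(u)+\frac{u^2}2\Big]du=\int_{-\infty}^{b_0}\Big[n(b)-\sqrt{(-2b)_+}\Big]db .
$$

For $b<0$, the function $\sqrt{-2b}$ equals the integral defining $n(b)$ with the term $1/r$ deleted. Integrating first in $b$ gives

$$
c_0=\frac{\sqrt2}\pi\int_0^\infty\Big[\frac23r^{3/2}+b_0\sqrt r-\frac23(b_0+r-1/r)_+^{3/2}\Big]\frac{dr}r .
$$

### 3. Elliptic integrals

Let $P(r)=r^3+br^2-r$. Let $I_j$ be the finite part of $\int r^jP^{-1/2}dr$, taken from the positive root of $P$ to infinity. Only half-integer powers are discarded at infinity. Integrating the derivative of $r^j\sqrt P$ therefore gives

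$$
(j+\tfrac32)I_{j+2}+(j+1)bI_{j+1}-(j+\tfrac12)I_j=0 .
$$

In particular, $I_{-1}=-I_1$ and $I_2=I_{-2}=(I_0-2bI_1)/3$.

Put $b=-2\cot2\vartheta$, so that $b^2+4=\chi^{-2}$. The substitution $r+\tan\vartheta=1/(\chi\sin^2\theta)$ gives

$$
I_0=2\chi^{1/2}\mathsf K,\qquad I_1=2\chi^{-1/2}(\mathsf K\cos^2\vartheta-\mathsf E).
$$

Hence

$$
n(b)=-\frac{\sqrt2}\pi(bI_0+2I_1)=\frac{2\sqrt2}{\pi\chi^{1/2}}\,(2\mathsf E-\mathsf K). \tag{B2}
$$

At $b_0$ we have $\mathsf K=2\mathsf E$ and $I_1=-b_0I_0/2$. Finally,

$$
c_0=-\frac{2\sqrt2}{3\pi}\Big[\big(b_0^2-\tfrac43\big)I_0+\tfrac83b_0I_1\Big]=\frac{2\sqrt2}{9\pi}(b_0^2+4)I_0=\sqrt2\,c_* ,
$$

which proves Eq. (21).
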